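# When Exact Observations Destroy the Global Convergence of PINN Algorithms for Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-Informed Neural Networks (PINNs) are often trained on the sum of a PDE residual and a misfit to observed values of the solution. For the residual alone, Sirignano, Spiliopoulos and Cohen proved that wide networks trained by gradient descent converge to the solution of a class of semilinear elliptic PDEs. We ask whether adding $m$ exact point observations can destroy this convergence, and we answer the question for every $m$ and every space dimension $n$. Convergence holds throughout the class, for all sensor positions and weights, if and only if $n=1$, $n\ge4$ or $m\le1$. In dimensions two and three, two exact observations can keep the relative error arbitrarily close to one for all training times, although the same network converges when they are discarded. This occurs for an open set of source terms, and already for a constant-coefficient equation on a ball with uniform sampling.

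## 1 Introduction

The Deep Galerkin Method (DGM, [1]) and Physics-Informed Neural Networks (PINNs, [2]) approximate the solution of a PDE by a neural network whose residual is driven down by gradient descent. One attraction of PINNs is the ease with which they use measurements. If the solution is known at a few sensors, the squared errors there are simply added to the objective function.

For linear PDEs, Jiang, Sirignano and Cohen [4] proved global convergence of wide networks both with and without such a data term. Sirignano, Spiliopoulos and Cohen [3] then proved global convergence for semilinear PDEs, with an objective function consisting of the residual alone. One might expect the data term to be a routine addition, since exact observations are correct information and leave the global minimizer unchanged. This paper asks whether they can do harm.

We study the equations of [3],
$$
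\mathcal A(u):=\mathcal Lu+f(u,\nabla u)=g\ \text{ in }\Omega\subset\mathbb R^n,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}
$$
where $\mathcal Lu=-\sum_{i,j}\partial_i(a_{ij}\partial_ju)+\sum_ic_i\partial_iu-du$. The neural network is
$$
Q^N(x;\theta)=\eta(x)N^{-\beta}\sum_{i=1}^Nc^i\sigma(w^i\cdot x+b^i),\qquad \tfrac12<\beta<1,
$$
where $\eta$ enforces the boundary condition. Given sensors $p_1,\dots,p_m\in\Omega$, observations $z_j=u(p_j)$, weights $\kappa_j>0$ and a sampling density $\rho$, the network is trained on
$$
J(Q)=\frac12\int_\Omega(\mathcal A(Q)-g)^2\rho\,dx+\frac12\sum_{j=1}^m\kappa_j\big(Q(p_j)-z_j\big)^2. \tag{2}
$$
We prove that the second term can destroy convergence precisely when $n\in\{2,3\}$ and $m\ge2$.

The closest earlier results are [3] and [4, Section 6]. Second-order training is analyzed for linear PDEs in [5]. For nonlinear PDEs, [6] proves convergence of random feature models to critical points. Objective functions with a data term are studied in [7] through their minimizers. In [8], spurious critical points of residual functionals are traced to a linearization without dense range, and it is noted that with a penalty term stationarity only forces a sum of pairings to vanish. In our examples the linearization is invertible at every state, so the spurious minimizers are created by the observations. To our knowledge, neither the positive nor the negative results for $m\ge1$ were known for nonlinear equations.

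The difficulty is that the observations make the problem overdetermined. In [3], the residual at a fixed point of training is orthogonal to the range of the linearized operator, and surjectivity forces it to vanish. For (2) with $n\le3$, the linearization of the pair (residual, misfit) has an $m$-dimensional cokernel at every state. The residual at a fixed point therefore solves an adjoint equation with point sources at the sensors, and need not vanish. For linear PDEs convexity removes this difficulty, but (2) is not convex.

Our approach uses signs. We first show that the surjectivity assumption of [3] implies a comparison principle, which settles the case of one sensor. With more sensors, a spurious fixed point requires the sign regions of the error and of the residual to overlap in a closed chain. Intervals cannot do this, which settles $n=1$. The argument is in the spirit of the oscillation theory of Gantmacher and Krein [9]. For $n\ge4$ the two terms of (2) decouple, because point values are not continuous on $H^2$. A similar effect is familiar in semi-supervised learning [12]. For $n=2,3$ we construct spurious minimizers by a degree argument and a comparison of two Green's functions.

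Section 2 contains the assumptions and a summary of the results, and Section 3 sets up the training dynamics. Section 4 identifies cases in which the solution is the only fixed point. Section 5 constructs spurious fixed points. Sections 6 and 7 treat the limits $t\to\infty$ and $N\to\infty$. Section 8 draws the conclusions for finite networks.

## 2 Assumptions and Main Results

### 2.1 Main Assumptions

Let $H=H^2(\Omega)\cap H^1_0(\Omega)$. Brackets $\langle\cdot,\cdot\rangle$ denote the $L^2(\Omega)$ inner product or the pairing of $H^{-1}$ with $H_0^1$. A subscript $\rho$ indicates integration against $\rho\,dx$.

**Assumption 1.** $\Omega$ is bounded, open and connected, with smooth boundary. $\mathcal L$ is uniformly elliptic, has smooth coefficients on $\overline\Omega$, and is coercive: $\langle\mathcal Lh,h\rangle\ge c\|h\|_{L^2}^2$ on $H_0^1$ for some $c>0$. Moreover $f=f(v,w)\in C_b^2(\mathbb R\times\mathbb R^n)$ and $g\in L^2$.

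In particular, $\mathcal L:H\to L^2$ is an isomorphism. The linearized operator is
$$
D_Qh=\mathcal Lh+f_v(Q,\nabla Q)h+f_w(Q,\nabla Q)\cdot\nabla h .
$$

**Assumption 2.** For every $Q\in H$, the operator $D_Q:H\to L^2$ is surjective.

This holds, for example, if $f_v\ge d$ everywhere [13, Theorems 8.3 and 8.12]. Unique solvability of (1) is a separate assumption in [3]. It will follow from Lemma 3.1.

**Assumption 3.** The activation $\sigma\in C_b^4(\mathbb R)$ is not constant. The function $\eta\in C^3(\overline\Omega)$ is positive in $\Omega$, with $\eta=0$ and $\nabla\eta\neq0$ on $\partial\Omega$. The initial parameters $\theta_i(0)=(c^i,w^i,b^i)$ are i.i.d. with law $\mu_0$. Under $\mu_0$, the weight $c$ is bounded, has mean zero and is independent of $(w,b)$. The pair $(w,b)$ has full support, and $w$ has finite moments of all orders.

**Assumption 4.** The probability density $\rho$ is bounded above and away from zero. The sensors $p_j\in\Omega$ are distinct and $\kappa_j>0$. If $n\le3$, then $z_j=u(p_j)$ for a solution $u\in H$ of (1). If $n\ge4$, the numbers $z_j$ are arbitrary.

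These assumptions are in force unless we say otherwise.

### 2.2 Summary of Main Results

Let $Q^N(t)$ be the network after clipped gradient descent for time $t$. Theorem 7.1 shows that it converges as $N\to\infty$ to a deterministic limit $Q(t)$ with $Q(0)=0$. We say that *training converges* if $J(Q(t))\to0$, $\|Q(t)-u\|_{H^2}\to0$, and for every $\epsilon>0$ there is a $T$ such that
$$
\lim_{N\to\infty}\mathbb P\Big[\sup_{t\ge T}\|Q^N(t)-u\|_{H^2}\le\epsilon\Big]=1. \tag{3}
$$
The main result, Corollary 8.3, is the following classification.

| | $n=1$ | $n=2,3$ | $n\ge4$ |
|---|---|---|---|
| $m\le1$ | always converges | always converges | always converges |
| $m\ge2$ | always converges | **can fail** | always converges |

For $n\ge4$ the observations need not be correct. The network then fits them and still converges to $u$ in $H^2$.

The failure is described in Theorem 8.2. For each $\epsilon\in(0,1)$ and an open set of sources $g$,
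$$
\|Q(t)-u\|_{L^2}\ge(1-\epsilon)\|u\|_{L^2}>0\quad\text{and}\quad J(Q(t))\ge(1-\epsilon)J(0)>0\qquad\text{for all }t\ge0. \tag{4}
$$
The same bounds hold for $Q^N(t)$ with probability tending to one, for every network satisfying Assumption 3. We give two constructions.

- Theorem 5.3 covers equations such as $-\Delta u+\tanh u=g$. For every domain, every set of at least two sensors and all weights, some smooth positive sampling density leads to (4).
- Theorem 5.5 uses uniform sampling and a constant-coefficient convection–diffusion–reaction equation on the unit ball.

The first construction needs strongly nonuniform sampling and the second needs strong convection. We do not decide the special case in which $\mathcal L=-\Delta$ and the sampling is also uniform.

By Theorems 4.4 and 8.1, training still converges for $n=2,3$ if the total weight is small, or if the sensors are dense and heavily weighted. The effect of data is therefore not monotone: no data and abundant data both give convergence, while a little data can prevent it.

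## 3 Gradient Descent Algorithm for PINNs with Observations

We begin with the residual map. Constants $c,C>0$ may change from line to line.

**Lemma 3.1.** *Suppose Assumption 1 holds, with coercivity weakened to invertibility of $\mathcal L:H\to L^2$. Then $\mathcal A:H\to L^2$ is proper and $C^1$, with derivative $D_Q$. The map $Q\mapsto D_Q$ is continuous from the $H^1$ topology to the operator norm. Under Assumption 2, $\mathcal A$ is a diffeomorphism.*

*Proof.* If $Q_k\to Q$ in $H^1$, the coefficients of $D_{Q_k}$ are bounded and converge in measure, hence in every $L^p$ with $p<\infty$. Since $H\subset W^{1,q}$ for some $q>2$, Hölder's inequality gives $D_{Q_k}\to D_Q$ in norm. As $D_Q$ is the Gateaux derivative of $\mathcal A$, the map $\mathcal A$ is $C^1$.

If $\mathcal A(Q_k)$ converges, then $Q_k$ is bounded in $H$, because $f$ is bounded. A subsequence converges in $H^1$, and along it $\mathcal LQ_k=\mathcal A(Q_k)-f(Q_k,\nabla Q_k)$ converges in $L^2$. Thus $\mathcal A$ is proper.

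Finally, $D_Q$ is a compact perturbation of $\mathcal L$, so it is invertible whenever it is surjective. A proper local diffeomorphism between Banach spaces is a diffeomorphism [14, Chapter 3]. ∎

We next choose a Hilbert space $Z$ on which $J$ is continuous.

- If $n\le3$, let $Z=H$, which embeds in $C^{1/2}(\overline\Omega)$.
- If $n\ge4$, let $Z=H\times\mathbb R^m$. We write $Q(p_1),\dots,Q(p_m)$ for the last $m$ coordinates of $Q\in Z$. A function in $C^2(\overline\Omega)\cap H$ is placed in $Z$ together with its values at the sensors. By $u\in Z$ we mean $(u,z_1,\dots,z_m)$.

In both cases $J\in C^1(Z)$ and $J(u)=0$. With $R=\mathcal A(Q)-g$,
$$
J'(Q)h=\langle R,D_Qh\rangle_\rho+\sum_j\kappa_j\big(Q(p_j)-z_j\big)h(p_j). \tag{5}
$$
The bounds on $f$ and its first two derivatives give
$$
\begin{gathered}
\|Q\|_Z\le C\big(1+J(Q)^{1/2}\big),\qquad |J'(Q)h|\le CJ(Q)^{1/2}\|h\|_Z,\\
|J'(Q)h-J'(\tilde Q)h|\le C\big(1+J(Q)^{1/2}\big)\|Q-\tilde Q\|_Z\|h\|_{C^2}.
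\end{gathered} \tag{6}
$$

For $\vartheta=(c,w,b)$, let $\psi_\vartheta(x)=\nabla_\vartheta[\eta(x)c\sigma(w\cdot x+b)]$. We use the clipping and the learning rate of [3]. Fix $\alpha>0$ and $0<\gamma<1-\beta$. Let $\phi^N$ be increasing and $1$-Lipschitz, bounded by $2N^\gamma$, and equal to the identity on $[-N^\gamma,N^\gamma]$. With $\phi^N$ applied componentwise, the parameters satisfy
$$
\frac{d\theta_i}{dt}=-\alpha N^{\beta-1}\phi^N\big(J'(Q^N)\psi_{\theta_i}\big). \tag{7}
$$
This vector field is bounded and locally Lipschitz. Since $s\phi^N(s)\ge0$, the objective $J(Q^N(t))$ is nonincreasing. By the chain rule,
$$
\frac{dQ^N}{dt}=-\frac\alpha N\sum_{i=1}^N\psi_{\theta_i}\cdot\phi^N\big(J'(Q^N)\psi_{\theta_i}\big). \tag{8}
$$

Define the bounded operator $M:L^2(\mu_0)^{n+2}\to Z$ by $M\zeta=\int\psi_\vartheta\cdot\zeta(\vartheta)\,\mu_0(d\vartheta)$. The limit equation is
$$
\frac{dQ}{dt}=V(Q):=-\alpha M\xi_Q,\qquad \xi_Q(\vartheta)=J'(Q)\psi_\vartheta,\qquad Q(0)=0. \tag{9}
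$$
For $m=0$ this is the nonlocal limit PDE of [3]. By (6), $V$ is Lipschitz on bounded subsets of $Z$. Along a solution,
$$
\frac d{dt}J(Q(t))=-\alpha\|\xi_{Q(t)}\|_{L^2(\mu_0)}^2. \tag{10}
$$
The solution is therefore bounded in $Z$, and it exists and is unique for all $t\ge0$.

The next lemma adds the sensor coordinates to the density result of [16].

**Lemma 3.2.** *The range of $M$ is dense in $Z$.*

*Proof.* Let $\mathcal S$ consist of the functions in $C^\infty(\overline\Omega)$ that vanish on $\partial\Omega$. It is dense in $H$, since it contains $\mathcal L^{-1}C_c^\infty(\Omega)$. If $n\ge4$, the Dirac mass is not in $H^{-2}(\mathbb R^n)$. There are then smooth functions supported near $p_j$ that equal one at $p_j$ and have arbitrarily small $H^2$ norm. Thus $\mathcal S$ is dense in $Z$ in every dimension.

Suppose $\ell\in Z^*$ vanishes on the range of $M$. Then $\ell$ vanishes on $\eta(x)\sigma(w\cdot x+b)$ for $\mu_0$-almost every $(w,b)$, and by continuity for every $(w,b)$. For bounded nonconstant $\sigma\in C^2$, the span of the functions $\sigma(w\cdot x+b)$ is dense in $C^2$ on compact sets [15, Theorem 3]. If $\varphi\in\mathcal S$, then $\varphi/\eta\in C^2(\overline\Omega)$, so $\ell(\varphi)=0$. Hence $\ell=0$. ∎

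## 4 Fixed Points of the Neural Network's Limit PDE

By (10) and Lemma 3.2, the fixed points of (9) are the critical points of $J$. For a fixed point $Q$, put $e=Q-u$ and $P=\rho R$. Equation (5) becomes
$$
\langle P,D_Qh\rangle=-\sum_j\kappa_je(p_j)h(p_j)\qquad\text{for all }h\in Z. \tag{11}
$$
No sign condition has been imposed on $f$. Nevertheless, our assumptions imply a comparison principle. The proof combines uniqueness with the classical truncation argument for subsolutions.

**Lemma 4.1.** *Let $v\in H_0^1$ satisfy $\langle\mathcal A(v)-g,\varphi\rangle\le0$ for all nonnegative $\varphi\in H_0^1$. Then $v\le\mathcal A^{-1}(g)$. The same holds with both inequalities reversed. Moreover, $D_Q^{-1}$ preserves nonnegativity for every $Q\in H$.*

*Proof.* For $k\in H_0^1$, let $F(k)=f(v+k^+,\nabla v+\nabla k^+)$. The map $k\mapsto\mathcal L^{-1}(g-F(k))-v$ is continuous on $H_0^1$ and has precompact range. By Schauder's theorem it has a fixed point $k$. Then $v+k\in H$ and $\mathcal L(v+k)+F(k)=g$.

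Almost everywhere on $\{k<0\}$ we have $F(k)=f(v,\nabla v)$. Testing with $k^-=\max(-k,0)$ gives
$$
-\langle\mathcal Lk^-,k^-\rangle=\langle\mathcal Lk,k^-\rangle=\langle g-\mathcal A(v),k^-\rangle\ge0 .
$$
Coercivity yields $k\ge0$. Therefore $v+k$ solves (1), and $v\le v+k=\mathcal A^{-1}(g)$. The reversed statement is symmetric.

Finally, let $\varphi\in L^2$ be nonnegative. The first part gives $\mathcal A^{-1}(\mathcal A(Q)+s\varphi)\ge Q$ for $s>0$. Differentiating at $s=0$ shows that $D_Q^{-1}\varphi\ge0$. ∎

In one dimension, the comparison principle links the signs of $e$ and $P$.

**Lemma 4.2.** *Let $n=1$ and let $Q$ be a fixed point. Then $P\in H_0^1$, so $P$ is continuous. The following statements hold, as do their versions with all signs reversed.*

*(a) Every component of $\{P>0\}$ contains a sensor at which $e<0$.*

*(b) Every component of $\{e>0\}$ meets $\{P>0\}$.*

*Proof.* Write $D_Qh=-(ah')'+a_1h'+a_0h$, where $a_0$ and $a_1$ are bounded. As a map $H_0^1\to H^{-1}$, this operator is Fredholm of index zero. Its kernel lies in $H$ and is therefore trivial. Point evaluations belong to $H^{-1}$, so some $\hat P\in H_0^1$ satisfies (11) for all $h\in H_0^1$. Since $D_QH=L^2$, we have $P=\hat P$.

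(a) Let $I$ be a component of $\{P>0\}$, and let $h_0=D_Q^{-1}1\ge0$. Use (11) with $h=h_0\chi_\delta$, where $\chi_\delta=\min(P/\delta,1)\mathbf 1_I$. The left side equals
$$
\int_I\chi_\delta\big(ah_0'P'+a_1h_0'P+a_0h_0P\big)\,dx+\frac1\delta\int_{I\cap\{P<\delta\}}h_0\big(a(P')^2+a_1P'P\big)\,dx .
$$
As $\delta\to0$, the first integral tends to $\langle D_Qh_0,P\mathbf 1_I\rangle=\int_IP\,dx$. In the second, the term with $(P')^2$ is nonnegative and the other term tends to zero by dominated convergence. Hence
$$
0<\int_IP\,dx\le-\sum_{p_j\in I}\kappa_je(p_j)h_0(p_j),
$$
which proves (a).

(b) Let $I=(s_1,s_2)$ be a component of $\{e>0\}$, and suppose $P\le0$ on $I$. Then $R\le0$ on $I$. The $C^1$ function $e$ vanishes at both endpoints, and $e'(s_1)\ge0\ge e'(s_2)$. Put $v=u+e\mathbf 1_I\in H_0^1$. For nonnegative $\varphi\in H_0^1$, integration by parts gives
$$
\langle\mathcal A(v)-g,\varphi\rangle=\int_IR\varphi\,dx+\big[ae'\varphi\big]_{s_1}^{s_2}\le0 .
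$$
Lemma 4.1 gives $v\le u$, a contradiction. The reversed statements have the same proofs. ∎

**Theorem 4.3.** *If $n=1$, $n\ge4$ or $m\le1$, then $u$ is the only fixed point.*

*Proof.* **Case $n\ge4$ or $m=0$.** In (11), take $h=D_Q^{-1}R$ with all sensor coordinates equal to zero. This gives $R=0$. Varying the sensor coordinates alone gives $Q(p_j)=z_j$. Hence $Q=u$ in $Z$.

**Case $m=1$, $n\le3$.** Suppose $e(p_1)\ge0$, the other sign being symmetric. For $\varphi\ge0$, take $h=D_Q^{-1}\varphi\ge0$ in (11). Then $\langle P,\varphi\rangle\le0$, so $R\le0$. Lemma 4.1 gives $e\le0$, and therefore $e(p_1)=0$. Now (11) and surjectivity give $R=0$.

**Case $n=1$.** Suppose $P\not\equiv0$. By Lemma 4.2, from any component of a set in the cycle
$$
\{P>0\}\to\{e<0\}\to\{P<0\}\to\{e>0\}\to\{P>0\}
$$
we can pass to a component of the next set that meets it. Each component of $\{P\neq0\}$ contains a sensor, so there are at most $m$ of them and the process eventually repeats. We obtain a cyclic sequence of open intervals $I_k$ in which consecutive intervals meet. The intervals $I_{k-1}$ and $I_{k+1}$ are disjoint, because the same function has opposite signs on them.

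Choose the interval $I_k$ with the smallest right endpoint $s$. Both of its neighbors meet it and have right endpoint at least $s$. Both therefore contain all points just to the left of $s$, which contradicts their disjointness. Hence $P=0$ and $Q=u$. ∎

In the remaining dimensions, two extreme regimes are still free of spurious fixed points. The second rests on the idea of determining nodes, due to Foias and Temam [11].

**Theorem 4.4.** *Let $n\le3$.*

*(a) There is a $\kappa_*>0$, independent of the number and positions of the sensors, such that $u$ is the only fixed point in $\{J\le J(0)\}$ whenever $\sum_j\kappa_j\le\kappa_*$.*

*(b) Drop Assumption 2. There are $\delta,\kappa^*>0$, depending only on $\Omega,\mathcal L,\rho$ and $\|\nabla f\|_\infty$, with the following property. If every point of $\Omega$ is within $\delta$ of a sensor and all $\kappa_j\ge\kappa^*$, then the observed solution $u$ is the only fixed point.*

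*Proof.* (a) Assume $\sum_j\kappa_j\le1$. Then $J(0)$ is bounded independently of the sensors. If $J(Q)\le J(0)$, the path $\mathcal A^{-1}(g+sR)$, $0\le s\le1$, lies in a fixed closed ball of $H$. This ball is compact in $H^1$, so by Lemma 3.1 the inverse linearizations are bounded on it by some $\Lambda$. Thus $e$ and $h=D_Q^{-1}R$ both have $H^2$ norm at most $\Lambda\|R\|_{L^2}$. Equation (11) gives
$$
\|R\|_{L^2}^2\le C\Lambda^2\Big(\sum_j\kappa_j\Big)\|R\|_{L^2}^2,
$$
so $R=0$ if the total weight is small.

(b) Both $R$ and $D_Qe$ differ from $\mathcal Le$ by at most $C\|e\|_{H^1}$ in $L^2$. Interpolating $H^1$ between $L^2$ and $H^2$, we find
$$
0=J'(Q)e\ge c\|e\|_{H^2}^2-C\|e\|_{L^\infty}^2+\kappa^*\max_je(p_j)^2 .
$$
The embedding in $C^{1/2}$ gives $\|e\|_{L^\infty}^2\le2\max_je(p_j)^2+C\delta\|e\|_{H^2}^2$. For small $\delta$ and large $\kappa^*$, it follows that $e=0$. ∎

## 5 Spurious Fixed Points in Dimensions Two and Three

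In this section $n\in\{2,3\}$. We construct problems for which the initial state of (9) is a nondegenerate local minimizer.

**Definition 5.1.** A source $g\in L^2$ is *trapping* if the objective (2), formed with exact observations of $u=\mathcal A^{-1}(g)$, satisfies $J(0)>0$ and
$$
J(h)\ge J(0)+c\|h\|_{H^2}^2\qquad\text{whenever }\|h\|_{H^2}\le r_0,
$$
for some $c,r_0>0$.

The construction compares $D_0$, which governs small solutions, with $\mathcal L$, which governs large ones. Define the Green's functions $G_j,\tilde G_j\in L^2$ by
$$
\langle G_j,\mathcal Lh\rangle=h(p_j)=\langle\tilde G_j,D_0h\rangle\qquad\text{for all }h\in H.
$$
Put
$$
\Gamma_{jk}=\int_\Omega\frac{G_j\tilde G_k}{\rho}\,dx,\qquad K=\operatorname{diag}(\kappa_1,\dots,\kappa_m).
$$
We call $f$ *odd* if $f(-v,-w)=-f(v,w)$.

**Lemma 5.1.** *If $f$ is odd and $\det(I+\Gamma K)<0$, then a trapping source exists. Here coercivity of $\mathcal L$ may be weakened to invertibility.*

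*Proof.* For $z\in\mathbb R^m$, set
$$
g_z=-\rho^{-1}\sum_k\kappa_kz_k\tilde G_k .
$$
Form $J$ with source $g_z$ and observations $z$. Since $\mathcal A(0)=0$, formula (5) gives
$$
J'(0)h=\sum_k\kappa_kz_k\langle\tilde G_k,D_0h\rangle-\sum_k\kappa_kz_kh(p_k)=0 .
$$
The observations are exact precisely when $z$ is a zero of the $C^1$ map
$$
\Psi(z)=z-\big(\mathcal A^{-1}(g_z)(p_j)\big)_{j=1}^m .
$$

We have $\Psi(0)=0$ and $\Psi'(0)=I+\tilde\Gamma K$, where $\tilde\Gamma_{jk}=\int\tilde G_j\tilde G_k\rho^{-1}dx$. This Gram matrix is positive semidefinite, so $\det\Psi'(0)>0$ and the origin has index $+1$. Since $f$ is bounded, $\mathcal A^{-1}-\mathcal L^{-1}$ has bounded range in $H$. Therefore $\Psi(z)=(I+\Gamma K)z+O(1)$, and $\Psi$ has Brouwer degree $-1$ on large balls. It follows that $\Psi$ has a zero $z\ne0$. For this $z$ we have $J(0)>0$.

Oddness gives $\nabla^2f(0,0)=0$. Hence $|\mathcal A(h)-D_0h|\le\omega(|h|+|\nabla h|)\,(|h|+|\nabla h|)^2$, where $\omega$ is bounded and tends to zero at zero. Hölder's inequality and $H\subset W^{1,6}$ yield $\|\mathcal A(h)-D_0h\|_{L^2}=o(\|h\|_{H^2}^2)$. Consequently,
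$$
J(h)=J(0)+\tfrac12\|D_0h\|_\rho^2+\tfrac12\sum_j\kappa_jh(p_j)^2+o(\|h\|_{H^2}^2).
$$
As $D_0$ is invertible, $g_z$ is trapping. ∎

For $\lambda\ge0$, let $G_j^\lambda$ be the Dirichlet Green's function of $-\Delta+\lambda$ with pole $p_j$. For a vector $\tau$, the operator
$$
e^{\tau\cdot x}(-\Delta+\lambda)e^{-\tau\cdot x}=-\Delta+2\tau\cdot\nabla+\lambda-|\tau|^2 \tag{12}
$$
has Green's function $y\mapsto e^{\tau\cdot(p_j-y)}G_j^\lambda(y)$, in the sense used above.

**Lemma 5.2.** *Let $m\ge2$ and $\lambda>0$. There are points $y_1,\dots,y_m\in\Omega$, different from the sensors, such that*
$$
\det[G_j^0(y_k)]\cdot\det[G_j^\lambda(y_k)]<0 .
$$

*Proof.* It suffices to treat $m=2$. Indeed, the condition is open, so $y_1,y_2$ may be moved off the other sensors. For $k\ge3$ we then choose $y_k$ close to $p_k$, one point at a time. The new diagonal entries tend to $+\infty$ while all other entries stay bounded, so both determinants keep their signs.

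Translate so that $p_1=0$. The ratios $r=G_2^0/G_1^0$ and $\tilde r=G_2^\lambda/G_1^\lambda$ are real analytic on the connected set $\Omega'=\Omega\setminus\{0,p_2\}$. If the claim fails, then
$$
(r(y)-r(y'))(\tilde r(y)-\tilde r(y'))\ge0\qquad\text{for all }y,y'\in\Omega'.
$$
Letting $y'\to y$ along every direction shows that $\nabla r$ and $\nabla\tilde r$ are linearly dependent everywhere.

Consider the divergence-free fields
$$
W=(G_1^0)^2\nabla r=G_1^0\nabla G_2^0-G_2^0\nabla G_1^0,\qquad \tilde W=(G_1^\lambda)^2\nabla\tilde r .
$$
As $y\to0$,
$$
|\mathbb S^{n-1}|\,|y|^{n-1}W(y)=G_2^0(0)\frac y{|y|}+o(1),
$$
and the same holds for $\tilde W$ with the coefficient $G_2^\lambda(0)$. In a small punctured ball $U$, therefore, $W$ does not vanish and its backward integral curves tend to $0$. Write $\tilde W=\Lambda W$ on $U$. Taking the divergence gives $W\cdot\nabla\Lambda=0$. Hence $\Lambda$ equals its limit at the origin, the positive constant $G_2^\lambda(0)/G_2^0(0)$.

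Put $q=G_1^\lambda/G_1^0$. Then $\nabla\tilde r=\Lambda q^{-2}\nabla r$ on $U$. Taking the curl shows that $\nabla q$ is parallel to $\nabla r$, so locally $q=k(r)$ for a smooth function $k$. The identity $\operatorname{div}((G_1^0)^2\nabla q)=\lambda(G_1^0)^2q$ now reads
$$
k''(r)|\nabla r|^2=\lambda k(r)>0 .
$$
Thus $|\nabla r|^2$ is locally a function of $r$. It follows that $(\nabla^2r)\nabla r$ is parallel to $\nabla r$, so the integral curves of $\nabla r$ are straight. Since they issue from $0$, the vector $\nabla r(y)$ is parallel to $y$ on $U$. By analyticity this holds on all of $\Omega'$.

As $y\to p_2$, however, $\nabla r/|\nabla r|=-(y-p_2)/|y-p_2|+o(1)$. Approaching $p_2$ along a direction perpendicular to $p_2$ gives a contradiction. ∎

**Theorem 5.3.** *Let $n\in\{2,3\}$ and $\mathcal L=-\Delta$. Let $f\in C_b^2$ be odd, with $f_v\ge0$ and $\nabla f(0,0)\ne0$. For every smooth bounded domain, every set of $m\ge2$ sensors and all positive weights, there is a positive sampling density $\rho\in C^\infty(\overline\Omega)$ for which a trapping source exists.*

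*Proof.* Assumptions 1 and 2 hold. The operator $D_0$ has the form (12), with $2\tau=f_w(0,0)$ and $\lambda=f_v(0,0)+|\tau|^2>0$. Multiplying rows and columns by positive numbers preserves the sign of a determinant. Lemma 5.2 therefore gives points $y_l$ such that the matrix $\sum_lG_j(y_l)\tilde G_k(y_l)$ has negative determinant.

Let $\chi\ge0$ be a sum of sufficiently narrow smooth bumps of unit mass around these points. Then $\Gamma^\chi_{jk}=\int G_j\tilde G_k\chi\,dx$ also has negative determinant. Take $\rho=c_s/(1+s\chi)$, where the normalizing constant $c_s$ has a finite positive limit as $s\to\infty$. Then
$$
\det(I+\Gamma K)=(s/c_s)^m\big(\det\Gamma^\chi\det K+o(1)\big),
$$
which is negative for large $s$. Lemma 5.1 applies. ∎

With uniform sampling, the exponential factor in (12) can take over the role of $1/\rho$.

**Lemma 5.4.** *Let $\Omega$ be the unit ball. There are distinct $p_1,p_2\in\Omega$ such that, for all large $s$,*
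$$
\det\Big[\int_\Omega G_j^0(y)G_k^1(y)e^{2sy_1}dy\Big]_{j,k=1}^2<0 .
$$

*Proof.* **Step 1: reduction to a boundary point.** Let $r=G_2^0/G_1^0$ and $\tilde r=G_2^1/G_1^1$. The determinant is a positive multiple of the covariance of $r$ and $\tilde r$ under the probability measure $\nu_s\propto G_1^0G_1^1e^{2sy_1}dy$.

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Near $\mathbf e_1$, write $y=(\sqrt{1-|y'|^2}-\delta,\,y')$. By boundary regularity and Hopf's lemma, each Green's function is $\delta$ times a smooth positive function there. In particular, $r$ and $\tilde r$ are smooth up to the boundary. The rest of the ball contributes exponentially little, since all products $G_j^0G_k^1$ are integrable.

Substitute $y'=v/\sqrt s$ and $\delta=\hat\delta/s$. The rescaled density converges to a multiple of $\hat\delta^2e^{-2\hat\delta-|v|^2}$ and is dominated by such a multiple. Also $\sqrt s\,(r(y)-r(\mathbf e_1))\to\nabla'r(\mathbf e_1)\cdot v$, where $\nabla'$ is the tangential gradient, and likewise for $\tilde r$. By dominated convergence,
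$$
s\operatorname{Cov}_{\nu_s}(r,\tilde r)\longrightarrow\tfrac12\nabla'r(\mathbf e_1)\cdot\nabla'\tilde r(\mathbf e_1). \tag{13}
$$

Let $\Pi^\lambda(x,y)$ be the Poisson kernel of $-\Delta+\lambda$. On the sphere, $r$ and $\tilde r$ equal $\Pi^\lambda(p_2,\cdot)/\Pi^\lambda(p_1,\cdot)$ for $\lambda=0$ and $\lambda=1$. For $x$ in the plane spanned by $\mathbf e_1,\mathbf e_2$, define the smooth function
$$
\Phi^\lambda(x)=\frac d{d\varphi}\Big|_{\varphi=0}\log\Pi^\lambda(x,\mathbf e_1\cos\varphi+\mathbf e_2\sin\varphi).
$$
For sensors in this plane, reflection symmetry shows that the limit in (13) is
$$
\tfrac12\big(\Phi^0(p_2)-\Phi^0(p_1)\big)\big(\Phi^1(p_2)-\Phi^1(p_1)\big).
$$
By the inverse function theorem, this can be made negative if the planar map $(\Phi^0,\Phi^1)$ has nonzero Jacobian somewhere.

**Step 2: the Jacobian.** Let $B_l(\lambda)=\sum_{k\ge0}\frac{(\lambda/4)^k}{k!\,(l+n/2)_k}$, where $(\cdot)_k$ is the rising factorial. Separation of variables gives
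$$
|\mathbb S^{n-1}|\,\Pi^\lambda(x,y)=\sum_{l\ge0}\frac{B_l(\lambda|x|^2)}{B_l(\lambda)}Y_l(x,y).
$$
Here $Y_l$ is the part of $(1-|x|^2)|x-y|^{-n}$ that is homogeneous of degree $l$ in $x$:
$$
Y_0=1,\qquad Y_1=n\,x\cdot y,\qquad Y_2=\tfrac{n(n+2)}2\big((x\cdot y)^2-|x|^2/n\big).
$$
Writing $B_l=B_l(\lambda)$, we obtain
$$
\Phi^\lambda(x)=A_\lambda x_2(1+k_\lambda x_1)+O(|x|^3),\qquad A_\lambda=\frac{nB_0}{B_1},\qquad k_\lambda=\frac{(n+2)B_1}{B_2}-\frac{nB_0}{B_1}.
$$
The Jacobian is therefore $A_0A_1(k_0-k_1)x_2+O(|x|^2)$, and $k_0=2$.

For $\lambda=1$, comparison of the series gives $B_l-B_{l+1}=B_{l+2}/((2l+n)(2l+n+2))$. In particular $B_3<B_2$ and $(n+2)B_1/B_2<n+3$. Hence
$$
k_1=2+\frac{B_3}{(n+4)B_2}-\frac{B_2}{(n+2)B_1}<2+\frac1{n+4}-\frac1{n+3}<2 .
$$
The Jacobian is thus nonzero at $x=x_2\mathbf e_2$ for small $x_2\neq0$. ∎

**Theorem 5.5.** *Let $n\in\{2,3\}$ and $m\ge2$. Let $\Omega$ be the unit ball and $\rho$ the uniform density. There is an equation*
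$$
-\Delta u-2s\,\partial_1u+f(u)=g
$$
*satisfying Assumptions 1 and 2, together with $m$ sensors and positive weights, for which a trapping source exists.*

*Proof.* Take $p_1,p_2$ and $s$ from Lemma 5.4. Consider first the operator $-\Delta-2s\partial_1-s^2$ with the nonlinearity $\tanh u$. By (12) with $\tau=-s\mathbf e_1$, this operator and all the linearizations are conjugate to operators $-\Delta+q(x)$ with $q\ge0$. They are therefore invertible.

Formula (12) and Lemma 5.4 give $\det\Gamma<0$ for the two sensors. Hence $\det(I+\Gamma K)<0$ when $\kappa_1,\kappa_2$ are large. This persists when $m-2$ further sensors with small weights are added. Lemma 5.1 provides a trapping source $g_*$, with solution $u_*$.

It remains to make the linear part coercive. Choose $T\in C_b^\infty(\mathbb R)$ with $0\le T'\le1$ and $T(v)=v$ for $|v|\le\|u_*\|_{L^\infty}+1$. Set
$$
\mathcal L=-\Delta-2s\partial_1,\qquad f(v)=\tanh v-s^2T(v).
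$$
Then $\langle\mathcal Lh,h\rangle=\|\nabla h\|_{L^2}^2$ and $f\in C_b^\infty$. Each $D_Q$ is conjugate to $-\Delta+s^2+f'(Q)$, which is invertible because $s^2+f'\ge0$. The function $u_*$ still solves the equation, and $J$ is unchanged near $0\in H$. Thus $g_*$ is trapping for this problem. ∎

## 6 Convergence of the Neural Network's Limit PDE as $t\to\infty$

This section does not use Assumption 2. We choose times at which the gradient is small compared with the distance travelled in parameter space. This device comes from Jones's proof of the convergence of projection pursuit [10].

**Lemma 6.1.** *There are times $t_k\to\infty$ such that $Q(t_k)$ converges strongly in $Z$ to a fixed point.*

*Proof.* Write $\xi(t)=\xi_{Q(t)}$. By (9), $Q(t)=M\zeta(t)$ with $\zeta(t)=-\alpha\int_0^t\xi(s)\,ds$. By (10) and the Cauchy–Schwarz inequality,
$$
\int_0^\infty\|\xi(t)\|^2dt\le J(0)/\alpha,\qquad \|\zeta(t)\|^2\le\alpha tJ(0).
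$$
Since $1/t$ is not integrable at infinity, there are $t_k\to\infty$ with $t_k\|\xi(t_k)\|^2\to0$. Put $Q_k=Q(t_k)$. For every $\zeta$ we have $J'(Q_k)M\zeta=\langle\xi(t_k),\zeta\rangle_{L^2(\mu_0)}$. Using (6) and Lemma 3.2, we conclude that
$$
J'(Q_k)Q_k\to0,\qquad J'(Q_k)h\to0\quad\text{for every }h\in Z. \tag{14}
$$

The sequence $Q_k$ is bounded, so we may assume that it converges weakly to some $Q_*\in Z$. Put $e_k=Q_k-Q_*$. Then $e_k\to0$ in $H^1$, $e_k(p_j)\to0$, and $\mathcal Le_k\to0$ weakly in $L^2$. With errors measured in $L^2$,
$$
\mathcal A(Q_k)=\mathcal A(Q_*)+\mathcal Le_k+o(1),\qquad D_{Q_k}e_k=\mathcal Le_k+o(1).
$$
Substitution in (5) gives $J'(Q_k)e_k=\|\mathcal Le_k\|_\rho^2+o(1)$. The left side tends to zero by (14), so $e_k\to0$ in $Z$. Continuity of $J'$ and (14) give $J'(Q_*)=0$. ∎

**Theorem 6.2.** *Suppose $u$ is the only fixed point in $\{J\le J(0)\}$. Then $J(Q(t))\to0$. Moreover, for every $\epsilon>0$ there is a $\delta>0$ such that $J(Q)<\delta$ implies $\|Q-u\|_Z\le\epsilon$. In particular, $Q(t)\to u$ in $Z$.*

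*Proof.* The limit in Lemma 6.1 lies in $\{J\le J(0)\}$, so it is $u$. Monotonicity then gives $J(Q(t))\to0$. If $J(Q_k)\to0$ for any sequence $Q_k$, properness of $\mathcal A$ shows that the sequence is precompact in $Z$. Each limit point is a zero of $J$, hence a fixed point, hence $u$. ∎

## 7 Convergence of the Neural Network to the Limit PDE Solution as $N\to\infty$

We adapt the argument of [3, Section 6] to the objective (2). Convergence in probability is enough for our purposes, and Assumption 2 is again not needed.

**Theorem 7.1.** *For every $T<\infty$, $\sup_{t\le T}\|Q^N(t)-Q(t)\|_Z\to0$ in probability.*

*Proof.* The terms of $Q^N(0)$ are independent and centered in the Hilbert space $Z$, so $\mathbb E\|Q^N(0)\|_Z^2\le CN^{1-2\beta}$. Put $\pi_i=(1+|w^i(0)|)^2$. The event
$$
\|Q^N(0)\|_Z\le1,\qquad \frac1N\sum_{i=1}^N\pi_i^3\le1+\mathbb E\pi_1^3
$$
has probability tending to one, and we work on it. By monotonicity, $J(Q^N(t))\le C$.

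By (7), $|\theta_i(t)-\theta_i(0)|\le CN^{\beta+\gamma-1}$ for $t\le T$. On the unit ball around $\theta_i(0)$, the map $\vartheta\mapsto\psi_\vartheta\in C^2(\overline\Omega)^{n+2}$ is bounded by $C\pi_i$ and has Lipschitz constant $C\pi_i$. For large $N$, (6) therefore gives $|J'(Q^N)\psi_{\theta_i}|\le C\pi_i$.

Let $V^N$ be defined like $V$, with $\mu_0$ replaced by the empirical measure of the initial parameters. In (8), first remove the clipping, using $|\phi^N(s)-s|\le s^2N^{-\gamma}$. Then replace $\theta_i(t)$ by $\theta_i(0)$, and finally replace $Q^N$ by $Q$ using (6). These three steps give
$$
\Big\|\frac{dQ^N}{dt}-V^N(Q(t))\Big\|_Z\le C\big(N^{-\gamma}+N^{\beta+\gamma-1}+\|Q^N(t)-Q(t)\|_Z\big).
$$
Since $Q(t)$ is deterministic, $V^N(Q(t))$ is an average of i.i.d. terms with mean $V(Q(t))$. Hence $\mathbb E\|V^N(Q(t))-V(Q(t))\|_Z^2\le C/N$. By Gronwall's inequality, $\sup_{t\le T}\|Q^N(t)-Q(t)\|_Z$ is at most
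$$
C\Big(\|Q^N(0)\|_Z+N^{-\gamma}+N^{\beta+\gamma-1}+\int_0^T\|V^N(Q(t))-V(Q(t))\|_Z\,dt\Big).
$$
Each term tends to zero in probability. ∎

## 8 Global Convergence and Its Failure for the Finite Neural Network

As in [3, Section 7], monotonicity of the objective turns a finite-time estimate into a statement about all later times.

**Theorem 8.1.** *Training converges if $n=1$, $n\ge4$ or $m\le1$. It also converges under either set of conditions in Theorem 4.4.*

*Proof.* Theorems 4.3 and 4.4 verify the hypothesis of Theorem 6.2, which gives the claims about $Q(t)$. Given $\epsilon$, take $\delta$ from that theorem and choose $T$ with $J(Q(T))<\delta$. By Theorem 7.1, $J(Q^N(T))<\delta$ with probability tending to one. On this event $J(Q^N(t))<\delta$ for all $t\ge T$, which proves (3). ∎

**Theorem 8.2.** *Let $n\in\{2,3\}$, let $g_*$ be a trapping source, and let $\epsilon\in(0,1)$. There is a neighborhood $\mathcal G$ of $g_*$ in $L^2$ such that, for every $g\in\mathcal G$ with exact observations of its solution, the limit network satisfies (4). The finite network $Q^N$ satisfies (4) with probability tending to one.*

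*Proof.* Let $u_*$ and $J_*$ be the solution and the objective for $g_*$, and take $c,r_0$ from Definition 5.1. Since $J_*(0)>0$, we have $u_*\ne0$. Set
$$
r=\min\big(r_0,\tfrac\epsilon2\|u_*\|_{L^2}\big),\qquad \delta=\tfrac14\min\big(cr^2,\epsilon J_*(0)\big).
$$
By Lemma 3.1, the solution and its observed values depend continuously on $g$. For $g$ near $g_*$, therefore, $\|u\|_{L^2}\ge\frac12\|u_*\|_{L^2}$, and $|J-J_*|\le\delta$ on the ball $\mathcal B=\{\|h\|_{H^2}\le r\}$. Every $h\in\mathcal B$ then satisfies
$$
\|h-u\|_{L^2}\ge(1-\epsilon)\|u\|_{L^2},\qquad J(h)\ge J(0)-2\delta\ge(1-\epsilon)J(0).
$$
On the boundary of $\mathcal B$ we have $J\ge J(0)+cr^2/2$.

Consider a continuous path along which $J$ is nonincreasing. If it starts in $\mathcal B$ with $J<J(0)+cr^2/2$, it cannot leave $\mathcal B$. This applies to $Q(t)$. It applies to $Q^N(t)$ with probability tending to one, because $Q^N(0)\to0$ in probability. ∎

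The proof uses only continuity of the path, monotonicity of $J$ and smallness of the initial output. The failure thus extends to every architecture and every continuous descent method started sufficiently close to zero in $H^2$.

**Corollary 8.3.** *Fix $n\ge1$ and $m\ge0$. Training converges for every problem satisfying Assumptions 1–4 if and only if*
$$
n=1,\qquad n\ge4,\qquad\text{or}\qquad m\le1 .
$$
*The equivalence remains true if only uniform sampling and smooth sources are allowed. In every failing example, convergence is restored by discarding all of the observations, or all but one.*

*Proof.* Sufficiency and the last statement follow from Theorem 8.1. For $n\in\{2,3\}$ and $m\ge2$, Theorems 5.5 and 8.2 give failure with uniform sampling on an open subset of $L^2$. This subset contains smooth sources. ∎
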